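# Distance between Finite State Machines and Linear Recurrent Neural Networks: A sharp computability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automaton extracted from a recurrent neural network language model (RNN-LM) is useful only if it is close to the network. Marzouk and de la Higuera proved that one can decide whether the Tchebychev distance between a consistent RNN-LM and a probabilistic finite automaton (PFA) exceeds a threshold. We show that this theorem admits no computable time bound, and cannot do without consistency, even when the recurrence is *linear*. We also locate the point at which the difficulty appears.

(a) For one fixed 0/1 transition matrix with $\|W^t\|=t+1$ and one fixed single-state automaton, every decidable language reduces in polynomial time to telling whether a *consistent* linear RNN-LM is at distance at most $\varepsilon$ or at least $1-\varepsilon$. The same holds for the ReLU, softplus, GELU and SiLU activations.

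(b) If $\|W^t\|=o(t)$, and $W$ is integral, is nonnegative, or has real spectrum, then the distance from a linear RNN-LM to a consistent PFA is computable to any precision, whether or not the network is consistent.

**Keywords:** Linear Recurrent Neural Networks, Finite State Machines, Tchebychev Distance, Computability.

## 1 Introduction

One way to interpret a recurrent network is to replace it by a finite state machine and then measure the error. Marzouk and de la Higuera [1] studied the cost of this measurement. For general ReLU networks they showed that equivalence is undecidable, so no distance can be computed exactly. Their positive result concerns consistent networks, those whose string weights sum to one. For these, the Tchebychev distance to a PFA can be compared with a threshold by enumerating strings [1, Theorem 5.1].

Their undecidability proofs run a Turing machine inside the nonlinear recurrence. Their only lower bound that holds for every activation is NP-hardness. This leaves room for a much better algorithm on simple networks. We examine the simplest ones, in which the hidden state is updated by $h\mapsto Wh+b_a$ and read by an affine softmax layer. Our results are as follows.

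- **(a) Powers of $W$ that grow linearly.** On consistent networks, the distance problem is hard for every decidable language, even with a gap of $\varepsilon$ against $1-\varepsilon$. On general networks, no algorithm achieves an additive error below the trivial $1/2$ (Theorem 4.5, Corollaries 4.6 and 4.7). Exact equivalence with a deterministic PFA is nevertheless decidable in polynomial time (Proposition 4.8).
- **(b) Powers of $W$ that grow more slowly.** For integral, nonnegative and real-spectrum matrices, the distance is computable without any consistency assumption (Theorem 5.4, Corollary 5.5). The matrix in (a) belongs to all three classes, so its growth rate is optimal in each.

Two obstacles stand in the way of (a). First, a linear network can branch only by sampling a letter. For an arbitrarily long computation to be a *single* string of probability close to one, the gaps between scores must grow without bound, although each letter changes the next scores by a bounded amount. Part (b) shows that networks which merely count letters cannot overcome this. Second, every incorrect prefix has positive probability, and a consistent network must stop almost surely after each of them.

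Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 prove (a) and (b).

## 2 Related works

### 2.1 Computational power of RNNs

Siegelmann and Sontag [2] simulated Turing machines by RNNs with a piecewise linear activation. Chen et al. [3] applied this to ReLU language models, and theirs is the work closest to ours. They proved that the best-string problem is undecidable, that it is decidable for consistent networks, and that the best string of a consistent network has no computable length bound [3, Theorems 8–10]. For ReLU networks with unrestricted weights, a lower bound like (a) is a short step from their work. Their simulation takes place entirely in the nonlinear recurrence, so it gives nothing for linear networks.

Computing through generated letters is also a known idea. Malach [4], Joshi et al. [5], and Magen, Joshi and Vardi [6] simulate circuits by linear next-token predictors. Their decoding is deterministic, and their models grow with the simulated running time. Our network has fixed size and samples at a fixed temperature. Its letters act as constant accelerations, much as regions act as constant velocities in the systems of Asarin, Maler and Pnueli [7].

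### 2.2 Distances and consistency

The most probable string of a PFA, and the Tchebychev distance between PFAs, are NP-hard to compute [8, 9]. The NP-hardness proof in [1] belongs to this line: its network is memoryless and the instance is encoded in the automaton. In our reduction the automaton is memoryless.

We borrow two proof ideas. The Borel–Cantelli lemma was used to study consistency by Du et al. [10]. Machines that halt from every configuration go back to Davis [11].

## 3 Definitions and Notations

Let $\Sigma$ be a finite alphabet, let $\#\notin\Sigma$ be a marker, and put $\Sigma_\#=\Sigma\cup\{\#\}$. Elements of $\Sigma$ are *letters* and elements of $\Sigma_\#$ are *symbols*. We use the maximum norm and its operator norm.

**Weighted languages.** A function $f:\Sigma^*\to[0,1]$ is *consistent* if its values sum to 1. The Tchebychev distance is $d_\infty(f,g)=\sup_w|f(w)-g(w)|$.

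**Definition 3.1** ([1, 3]). An RNN-LM $R$ with activation $\sigma$ consists of rational matrices $W,O$ and rational vectors $h_1$, $O'$ and $(b_a)_{a\in\Sigma_\#}$. For a string $w$, write $\#w\#=a_1a_2\cdots a_m$ and set

$$h_{t+1}=\sigma(Wh_t+b_{a_t}),\qquad p(a\mid h)=\frac{2^{(Oh+O')_a}}{\sum_{a'}2^{(Oh+O')_{a'}}},\qquad R(w)=\prod_{t=2}^{m}p(a_t\mid h_t).$$

The entries of $Oh+O'$ are the *scores*. The network is *linear* if $\sigma$ is the identity.

Equivalently, $R$ draws symbols at times $t=2,3,\dots$ until it draws $\#$. It is consistent exactly when it stops almost surely.

**Definition 3.2.** An activation $\sigma:\mathbb R\to\mathbb R$ is *asymptotically linear* if the numbers $e(m)=\sup_{x\ge m}|\sigma(x)-x|$, for $m\in\mathbb N$, have a finite sum.

The identity, ReLU, softplus, GELU and SiLU are all asymptotically linear.

**Probabilistic automata.** A PFA draws an initial state. It then repeatedly either stops, or emits a letter and takes a transition, with rational probabilities depending on the state. It is deterministic (a PDFA) if it has one initial state and at most one transition for each state and letter.

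## 4 Computational results for RNN-LMs with linearly growing powers

The problem solved in [1, Theorem 5.1] is the following.

**Problem.** *Tchebychev distance between an RNN-LM and a PFA*
**Instance:** A consistent RNN-LM $R$, a consistent PFA $\mathcal A$ and a rational $c>0$.
**Question:** Is $d_\infty(R,\mathcal A)>c$?

We store the configuration of a counter machine as a vector of *velocities*, and let the machine move only at geometrically spaced times. By the time $t$ of its next move, the corresponding *positions* are close to $t$ times the configuration. This gives score gaps proportional to $t$. Additional alarm letters stop the runs that go astray.

### 4.1 A machine that halts from every configuration

A *counter machine* has finitely many counters over $\mathbb N$ and a finite state set $Q$, with an initial state $q_0$ and a halting state $q_H$. Each $q\ne q_H$ tests a counter $i(q)$. It applies the rule $(q,0)$ if that counter is zero, and the rule $(q,+)$ otherwise. A rule moves to a different state and changes each counter by at most one. Only a rule $(q,+)$ may decrement, and only the counter $i(q)$.

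We write a configuration as an integer vector: the indicator vector of the state, followed by the counters. A rule $r$ then adds a fixed vector $\Delta_r$ with $\|\Delta_r\|\le1$.

By Minsky's simulation of Turing machines [12], there is a counter machine $U$, with an accepting and a rejecting exit, that behaves as follows. If the binary expansion of its input $n$ encodes a Turing machine and a word, then $U$ accepts, rejects or runs forever as that machine does on that word.

**Proposition 4.1.** *There is a counter machine $M$, with counters $x,x'$ among others and with some marked rules, such that every rule preserves $x+x'$ and the following hold. Let $v_n$ be the configuration in state $q_0$ with $x=n$ and all other counters zero.*

1. *$M$ halts from $v_n$ if and only if $U$ halts on $n$. This run uses a marked rule if and only if $U$ rejects $n$.*
2. *If $U$ halts on $n$, then $M$ halts from every configuration with $x+x'=n$.*

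*Proof.* Add counters $x,x',y,y'$ to $U$, and repeat the following round.

- Empty the counters of $U$, and transfer $x'$ to $x$.
- Transfer $x$ to $x'$, adding each unit to the input counter of $U$ as well.
- Transfer $y'$ to $y$, and increment $y$.
- Run $U$ from its initial state, moving one unit from $y$ to $y'$ before each step. If $y$ is empty, start a new round. If $U$ exits, go to $q_H$, using a marked rule when the exit is rejecting.

Dummy states ensure that every rule changes the state. Item 1 is immediate. For item 2, each loop within a round decreases a counter, so the current round ends whatever the configuration. All later rounds simulate $U$ on $n$ correctly, with increasing budgets. ∎

### 4.2 A self-similar clock

Put $\rho=100$ and $\lambda=\rho^3$. Define $f$ on $[1,\lambda]$ by setting $f(1)=0$ and letting $f'$ interpolate linearly between the values

$$f'(1)=\rho-1,\quad f'(\rho)=1-\rho,\quad f'(\rho^2)=-(\rho-1)^2(\rho^2+1),\quad f'(\rho^3)=\rho^3(\rho-1).$$

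On $[1,\rho]$ we have $f(t)=(t-1)(\rho-t)$. The trapezoid formula gives $\int_\rho^\lambda f'=0$, so $f(\lambda)=0$. On $(\rho,\lambda)$ the function first decreases and then increases, so it is negative there.

Extend $f$ to $(0,\infty)$ by $f(\lambda t)=\lambda^2f(t)$. The extension is $C^1$ because $f'(\lambda)=\lambda f'(1)$, and all its zeros are simple. For $j=0,1,2$ put $f_j(t)=\rho^{2j}f(t/\rho^j)$.

For an integer $t\ge2$, the *phase* $c(t)$ is the sign vector of $(f_0(t),f_1(t),f_2(t))$. There are six phases:

| $k \bmod 3$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $t=\rho^k$ | $(0,-,0)$ | $(0,0,-)$ | $(-,0,0)$ |
| $\rho^k<t<\rho^{k+1}$ | $(+,-,-)$ | $(-,+,-)$ | $(-,-,+)$ |

We write $\mathsf{tick}=(0,-,0)$ and $\mathsf{wait}=(+,-,-)$. Ticks occur exactly at the powers of $\lambda$, and $c(t)=\mathsf{wait}$ exactly when $f(t)>0$.

**Proposition 4.2.** *There is a rational $\gamma\in(0,\frac12]$ such that, for all integers $t\ge2$:*

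1. *$f_j(t+1)-2f_j(t)+f_j(t-1)$ is a rational number $G_j(c(t))$ that depends only on $j$ and $c(t)$. Moreover $G_0(\mathsf{wait})=-2$.*
2. *$|f(t)-f(t-1)|\le\rho^2t$, and $f(t)-f(t-1)\ge98t$ at ticks.*
3. *Either $f_j(t)=0$ or $|f_j(t)|\ge2\gamma t$.*

*Proof.* (1) On $(\rho^k,\rho^{k+1})$, the function $f_j''$ is a constant determined by $j$ and $k\bmod 3$. The second difference is the average of its values on $(t-1,t)$ and $(t,t+1)$. The phase determines both.

(2) The bound $|f'(t)|\le\rho^2t$ holds at the four interpolation points. It therefore holds between them, and everywhere by scaling. At a tick $f'(t)=99t$, and $f''\le2\rho$ on every piece. Hence $f(t)-f(t-1)\ge99t-\rho\ge98t$.

(3) Let $Z_j$ be the zero set of $f_j$. The ratio $|f_j(t)|/(t\operatorname{dist}(t,Z_j))$ is invariant under $t\mapsto\lambda t$. It is bounded away from zero on $[1,\lambda]\setminus Z_j$, because the zeros are simple. An integer $t\ge2$ outside $Z_j$ is at distance at least 1 from $Z_j$. ∎

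### 4.3 Construction of the network

Put $\delta=1/(2\lambda^3)$ and $\mu=2\rho^2$.

**• Ordinary letters.** Let $\Gamma$ consist of the rules of $M$ and the five phases other than $\mathsf{tick}$. Each of those five letters is its own phase. The rules and the marker $\#$ have phase $\mathsf{tick}$.

**• Registers.** A *register* is a pair of neurons: a position $H$ and a velocity $\dot H$. Reading a letter first adds to $\dot H$ a constant, the letter's *acceleration*, and then adds $\dot H$ to $H$. Thus $W$ is block diagonal with blocks $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, and $\|W^t\|=t+1$.

The registers are listed below. Here $X$ has one register for each coordinate of a configuration, and $\mathbf e_{q_0}$ is the unit vector of $q_0$.

| Register | Position at $t=2$ | Velocity at $t=2$ | Acceleration by $a\in\Gamma$ |
|---|---|---|---|
| $T$ | $2$ | $1$ | $0$ |
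| $F_j$ | $f_j(2)$ | $f_j(2)-f_j(1)$ | $G_j(\text{phase of }a)$ |
| $X$ | $2v_n-\mathbf e_{q_0}$ | $v_n$ | $\Delta_a$ for a rule, otherwise $0$ |
| $Y$ | $0$ | $0$ | $0$ |

We take $h_1=0$ and load these initial values through $b_\#$.

**• Guards and alarms.** To each ordinary letter we attach linear forms, called its *guards*.

| Letters | Guards |
|---|---|
| all of $\Gamma$ | (G1) $(1-\delta)T-X_q$ for every $q\in Q$ |
| all of $\Gamma$ | (G2) $T/2-Y$ |
| $\Gamma\setminus\{\mathsf{wait}\}$ | (G3) $T-F_0$ |
| all rules | (G4) $T+F_0$ and $\dot F_0-50T$ |
| all rules | (G5) $X_k+T/2$ for every coordinate $k$ |
| $(q,+)$ | (G6) $X_q-T/2$ and $X_{i(q)}-T/2$ |
| $(q,0)$ | (G6) $X_q-T/2$ and $T/2-X_{i(q)}$ |

For each $a\in\Gamma$ and each guard $g$ of $a$, we add an *alarm letter* $[a,g]$. It accelerates $Y$ by 1 and every other register by 0. The alphabet $\Sigma$ consists of the ordinary letters and the alarm letters.

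Along any string we have $T=t$ and, by induction on $t$,

$$X(t)-t\dot X(t)=-\mathbf e_{q_0}-\sum_{s<t,\ a_s\text{ a rule}}s\,\Delta_{a_s}.\tag{1}$$

**• Scores.** For a phase $c$, put

$$\varphi_c=\gamma^{-1}\sum_j c_jF_j+|\{j:c_j=0\}|\cdot T .$$

Put $\psi_a=0$ for the five phase letters, and

$$\psi_{(q,+)}=2X_q,\qquad \psi_{(q,0)}=2X_q+T-2X_{i(q)},\qquad \psi_\#=2X_{q_H}+2Y .$$

Define

$$z_a=\mu\,\varphi_{\text{phase of }a}+\psi_a\quad(a\in\Gamma\cup\{\#\}),\qquad z_{[a,g]}=z_a-g .$$

An alarm therefore overtakes its letter as soon as the guard becomes negative.

Given $\varepsilon>0$, choose an integer $K$ with $|\Sigma|\sum_{t\ge2}2^{-K\delta t/4}\le\varepsilon/2$. The scores of the network are the forms $Kz_a$. We will use only the following property of the resulting probabilities.

> **(∗)** After any prefix, a symbol $a$ with $z_a\le\max_{a'}z_{a'}-\delta t/2$ is drawn at time $t$ with probability at most $2^{-K\delta t/4}$.

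### 4.4 The intended string

When $t$ is not a tick, the *intended symbol* at time $t$ is $c(t)$. At $t=\lambda^k$ it is the $k$-th rule in the run of $M$ from $v_n$. If that run has already halted, it is $\#$, and the intended sequence ends.

**Proposition 4.3.** *Suppose the intended letters were read at times $2,\dots,t-1$, and let $a^*$ be the intended symbol at time $t$. Then $z_{a^*}\ge z_a+\delta t$ for every symbol $a\ne a^*$.*

*Proof.* We have $Y=0$. By Proposition 4.2(1), $F_j=f_j(t)$ and $\dot F_j=f_j(t)-f_j(t-1)$. The vector $\dot X$ is the current configuration of $M$, so $X\ge0$ and $X_q\le t$ for $q\in Q$. In particular $\psi_a\le3t$ for every $a$. At a tick $t=\lambda^k$, equation (1) gives

$$\|X-t\dot X\|\le1+\lambda+\dots+\lambda^{k-1}\le t/100.\tag{2}$$

Write $D_a=z_{a^*}-z_a$ for $a\in\Gamma\cup\{\#\}$.

*Symbols of the correct phase.* There are competitors of this kind only at a tick. Suppose first that $X$ were exactly $t\dot X$, with current state $q$.

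- The rules of all other states would have $\psi\le t$.
- If $q=q_H$, then $\psi_\#=2t$.
- If $q\ne q_H$, then $\psi_\#=0$ and $\psi_{(q,+)}=2t$. Also $\psi_{(q,0)}=3t$ if the tested counter is zero, and $\psi_{(q,0)}\le t$ otherwise.

In every case $a^*$ would have $\psi\ge2t$ and would lead by at least $t$. By (2), the true values differ from these by at most $0.04t$. Hence $\psi_{a^*}\ge1.9t$ at ticks, and the lead is at least $0.9t$.

*Symbols of a wrong phase $c$.* Consider a coordinate $j$ at which $c$ differs from $c(t)$. If $f_j(t)=0$, this coordinate contributes $t$ to $\varphi_{c(t)}$ and $0$ to $\varphi_c$. Otherwise it contributes $|f_j(t)|/\gamma\ge2t$ to $\varphi_{c(t)}$ and at most $t$ to $\varphi_c$. Either way the loss is at least $\max(t,|f_j(t)|)$. Since $\psi_{a^*}\ge0$ and $\psi_a\le3t$, we obtain

$$D_a\ge(\mu-3)\max(t,|f_j(t)|).\tag{3}$$

So far we have shown that $D_a\ge0.9t$ for all $a\ne a^*$ in $\Gamma\cup\{\#\}$.

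*Alarm letters.* We must show $D_a+g\ge\delta t$ for every guard $g$ of every $a\in\Gamma$, including $a=a^*$.

(G1) The quantity $t-X_q(t)$ starts at 1 or more and never decreases. It grows by one at each step spent outside $q$. For $t\le\lambda^3$ it is therefore at least $t/\lambda^3$. Now let $\lambda^k<t\le\lambda^{k+1}$ with $k\ge3$. The state changed at time $\lambda^{k-1}$, so at least $\lambda^{k-1}-\lambda^{k-2}\ge t/\lambda^3$ steps were spent outside $q$. In both cases $g\ge2\delta t-\delta t$.

(G2), (G5) These guards are at least $t/2$.

(G3) If $f(t)\le0$, then $g\ge t$. Otherwise $a^*=\mathsf{wait}$, and (3) applies with $j=0$, giving $D_a+g\ge t$.

(G4) At a tick, the first guard equals $t$ and the second is at least $48t$. At other times the phase of $a$ is wrong. The second guard is then at least $-(\rho^2+50)t$, while $D_a\ge(2\rho^2-3)t$. The first guard equals $t$ if $f(t)=0$. If $f(t)\ne0$, then (3) with $j=0$ gives $D_a+g\ge t$.

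(G6) If $a=a^*$, both guards are at least $0.49t$ by (2). Suppose $a\ne a^*$. A guard of the form $X_k-T/2$ is at least $-t/2$, so $D_a+g\ge0.4t$. It remains to treat $a=(q,0)$ and $g=T/2-X_{i(q)}$. Here $\psi_a\le3t-2X_{i(q)}$, and so
$$D_a\ge2X_{i(q)}-1.1t.$$
At ticks this follows from $\psi_{a^*}\ge1.9t$, and at other times from the phase loss of at least $\mu t$. Averaging with $D_a\ge0.9t$ gives $D_a\ge X_{i(q)}-0.1t$. Hence $D_a+g\ge0.4t$. ∎

### 4.5 Consistency

The next proof assumes nothing about the clock or the configuration, since a finite prefix may have corrupted both.

**Proposition 4.4.** *If $U$ halts on $n$, then any model satisfying (∗) stops almost surely.*

*Proof.* By (∗) and the Borel–Cantelli lemma, almost every run that does not stop satisfies

$$z_{a_t}>\max_a z_a-\delta t/2\quad\text{for all large }t.\tag{4}$$

We show that no infinite sequence of letters satisfies (4). Suppose one does. The constants in $O(\cdot)$ below may depend on it. Comparing an ordinary letter with its alarms gives, for all large $t$,

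$$a_t\in\Gamma\ \Longrightarrow\ g>-\delta t/2\ \text{ for every guard }g\text{ of }a_t.\tag{5}$$

*Step 1: no alarm occurs.* After an alarm, $\dot Y\ge1$ forever, so $Y\ge t-O(1)$. By (G2) and (5), all late letters are then alarms. Thus $Y=t^2/2+O(t)$, and all other registers are $O(t)$. Every letter has $z\le Y+O(t)$, whereas $z_\#=2Y+O(t)$. This contradicts (4).

*Step 2: infinitely many rules occur.* Otherwise $\dot X$ is eventually a constant integer vector. Every letter preserves $\sum_{q\in Q}\dot X_q=1$, so $\dot X_q\ge1$ for some $q$. Then $X_q\ge t-O(1)$, and (G1) violates (5).

*Step 3: late rules are far apart.* Let a rule occur at a large time $s$. By (G4) and (5), $F_0(s)\ge-2s$ and $\dot F_0(s+1)\ge49s$. We show by induction that $a_t=\mathsf{wait}$ for $s<t\le20s$.

Suppose all letters strictly between times $s$ and $t$ are $\mathsf{wait}$. Each lowers $\dot F_0$ by 2, so $\dot F_0\ge11s$ at times $s+1,\dots,t$. Therefore
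$$F_0(t)\ge-2s+11s(t-s)>2t .$$
By (G3) and (5), the letter $a_t$ must be $\mathsf{wait}$.

*Step 4: late rules form a run of $M$.* Let a rule of state $q$ occur at a large time $t$. By Step 3 and (1),
$$\|X-t\dot X\|\le t/19+O(1)\le t/10 .$$
Recall that $\dot X$ is integral. Combining this estimate with (5), we obtain the following.

- By (G5), every coordinate of $\dot X$ exceeds $-1$, so $\dot X\ge0$.
- By the first guard in (G6), $\dot X_q\ge1$. The state coordinates sum to 1, so $\dot X$ is a configuration in state $q$.
- By the second guard in (G6), the tested counter is zero if the rule is $(q,0)$, and positive if it is $(q,+)$.

The rule is therefore the one that $M$ applies in configuration $\dot X$. Every letter also preserves $\dot X_x+\dot X_{x'}=n$. By Step 2, $M$ has an infinite run from a configuration with $x+x'=n$. This contradicts Proposition 4.1. ∎

### 4.6 The distance problem

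**Theorem 4.5.** *Let $\sigma$ be the identity or any other asymptotically linear activation, and let $\varepsilon\in(0,\frac12)$ be rational. There are a consistent single-state PDFA $\mathcal A$ and RNN-LMs $(R_n)_{n\in\mathbb N}$ with activation $\sigma$ such that:*

1. *The $R_n$ differ only in the vector $b_\#$, which is computable in polynomial time from the binary expansion of $n$. Their transition matrix is block diagonal with blocks $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$.*
2. *If $U$ halts on $n$, then $R_n$ is consistent.*
3. *If $U$ accepts $n$, then some string has weight at least $1-\varepsilon/2$, and $d_\infty(R_n,\mathcal A)\ge1-\varepsilon$.*
4. *If $U$ does not accept $n$, then every string has weight at most $\varepsilon$, and $d_\infty(R_n,\mathcal A)\le\varepsilon$.*

*Proof.* *The activation.* The linear network of Section 4.3 satisfies (∗). For a general $\sigma$, take two copies of its registers. Feed the positive part of each $b_a$ to the first copy and the negative part to the second. In both copies, add a large integer $B$ to every coordinate of $b_\#$, and add 2 to every coordinate of the other embeddings. Compute the scores from the difference of the two copies. With the identity activation this reproduces the original scores.

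Now apply $\sigma$, and suppose $e(B)\le1$. Since $W\ge I$ entrywise, induction shows that all arguments of $\sigma$ at step $s$ are at least $B+s-1$. That step therefore adds an error of norm at most $e(B+s-1)$. On every prefix, the accumulated error at time $t$ is at most

$$\sum_{s<t}\|W^{t-1-s}\|\,e(B+s-1)\le t\sum_{m\ge B}e(m).$$

For a large $B$, independent of $n$, each score is thus within $K\delta t/8$ of $Kz_a$. So (∗) still holds.

*The weights.* Proposition 4.4 gives item 2. By Proposition 4.3, (∗) and a union bound, the network follows the whole intended sequence with probability at least $1-\varepsilon/2$. All other strings have total weight at most $\varepsilon/2$.

Choose $d\in\mathbb N$ with $2^{-d}\le\varepsilon$. Replace each marked rule by $2^d$ copies of that letter, with the same embedding and with the score lowered by $d$. Call the result $R_n$. Identifying the copies gives back the previous process, so consistency is preserved. Strings without a marked rule keep their weights, and all other strings have weight at most $2^{-d}$. The claims about weights in items 3 and 4 now follow from Proposition 4.1(1).

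*The automaton.* Let $\mathcal A$ stop with probability $\varepsilon/2$, and otherwise emit a uniformly random letter. Then $0\le\mathcal A(w)\le\varepsilon/2$ for all $w$, which gives both distance bounds. ∎

The next two corollaries hold for every asymptotically linear activation.

**Corollary 4.6.** *Every decidable language reduces in polynomial time to distinguishing $d_\infty(R_n,\mathcal A)\ge1-\varepsilon$ from $d_\infty(R_n,\mathcal A)\le\varepsilon$, by a reduction that outputs only consistent networks. Consequently, no algorithm for the distance problem has a computable time bound on consistent instances.*

*Proof.* Fix a Turing machine that decides the language. Map a word to $R_n$, where $n$ encodes that machine and that word. This is the required reduction.

Suppose the distance problem had a computable time bound $\tau$, which we may take increasing. Every decidable language would then be decidable in time $O(2^m+\tau(2^m))$ on words of length $m$. This contradicts the time hierarchy theorem. ∎

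**Corollary 4.7.** *Without the consistency assumption, no algorithm approximates $d_\infty(R,\mathcal A)$ within a fixed additive error $\eta<1/2$. It is also undecidable whether some string has weight above $1/2$.*

*Proof.* Take $\varepsilon<1/2-\eta$ in Theorem 4.5. Either algorithm would decide whether $U$ accepts $n$. ∎

The constant answer $1/2$ has error at most $1/2$, so the first bound is optimal.

### 4.7 The equivalence problem

In [1], distances are uncomputable because equivalence is undecidable. A routine argument shows that this route could not have led to our result.

**Proposition 4.8.** *Equivalence of a linear RNN-LM and a PDFA is decidable in polynomial time.*

*Proof.* The network gives every string positive weight. If the two models are equivalent, every reachable state of the PDFA therefore has a positive stopping probability, and both models are consistent. Their prefix probabilities, and hence their next-symbol distributions, must then agree. Conversely, agreement of these distributions implies equivalence.

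At a state $q$ of the PDFA, agreement means that the score of each letter $a$ exceeds that of $\#$ by $\log_2(p(a\mid q)/p(\#\mid q))$. Scores are rational, so this logarithm must be an integer. We are left with rational affine equations, to be checked on all hidden vectors reachable together with $q$.

It suffices to check them on the affine hull of those vectors. As in Karr's algorithm [13], we explore prefixes and extend only those that enlarge a hull. With $N$ neurons, this keeps at most $N+1$ prefixes per state. Their lengths, and the bit sizes of their hidden vectors, are therefore polynomial. ∎

## 5 Computational results for linear RNN-LMs with bounded powers

Call $W$ *asymptotically periodic* if $W^{Pt}$ converges as $t\to\infty$ for some $P\ge1$. Equivalently, each eigenvalue either has modulus below 1, or is a root of unity whose Jordan blocks have size one. From the minimal polynomial of $W$ one can test this condition and find $P$.

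**Problem.** *Approximating the Tchebychev distance without consistency*
**Instance:** A linear RNN-LM $R$ with an asymptotically periodic matrix, a consistent PFA $\mathcal A$ and a rational $\eta>0$.
**Output:** A rational number within $\eta$ of $d_\infty(R,\mathcal A)$.

The enumeration of [1] may never terminate here, since part of the probability may belong to infinite sequences. We will instead describe the heavy strings by finitely many patterns and apply the following result.

**Semënov's theorem** [14]. *The first-order theory of $(\mathbb N,+,\,x\mapsto2^x)$ is decidable.*

### 5.1 The shape of heavy strings

**Proposition 5.1.** *Given such an $R$ and $\eta>0$, one can compute a linear RNN-LM $R'$ with $d_\infty(R,R')\le\eta$, together with an idempotent positive power of its transition matrix.*

*Proof.* We first show that a small change of scores has a small effect on strings of every length. Suppose the scores of $R$ and $R'$ differ by at most $\beta$ after every prefix, and put $\kappa=2^{2\beta}$. Write a conditional probability of $R$ as $(1+y)^{-1}$. The corresponding probability of $R'$ is at least $(1+\kappa y)^{-1}\ge(1+y)^{-\kappa}$. Hence $R'(w)\ge R(w)^\kappa$, and symmetrically. Since $x-x^\kappa\le\kappa-1$ on $[0,1]$, we get $d_\infty(R,R')\le\kappa-1$.

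Absorb $h_1$ into $b_\#$. The limit $\Pi=\lim W^{Pt}$ is the rational projection onto the kernel of $W^P-I$ along its image, and

$$h_t=\Pi h_t+\sum_{0\le j\le t-2}W^j(I-\Pi)\,b_{a_{t-1-j}} .$$

The matrices $W^j(I-\Pi)$ decay geometrically at a computable rate. So we can compute $J$ such that discarding the terms with $j\ge J$ changes every score by at most $\beta$, where $2^{2\beta}-1\le\eta$.

The vector $\Pi h_t$ is maintained by the matrix $W\Pi$. The remaining terms are read from a shift register of length $J$. The $PJ$-th power of the combined transition matrix is $\Pi\oplus0$, which is idempotent. ∎

In the next two propositions we assume that $E=W^P$ is idempotent. Reading a block $u\in\Sigma^P$ then acts as $h\mapsto Eh+\beta_u$ for a rational vector $\beta_u$.

**Proposition 5.2.** *Given $\eta>0$, one can compute $r$ such that every string of weight at least $\eta$ has the form*

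$$u_1^{1+\ell_1}\cdots u_s^{1+\ell_s}\,v,\qquad s\le r,\quad u_i\in\Sigma^P,\quad |v|<P,\quad \ell_i\in\mathbb N.\tag{6}$$

*Proof.* Cut the string into blocks $w_1,w_2,\dots$ of length $P$ and a remainder. Let $h^{(i)}$ be the state before $w_i$. For $i\ge2$, idempotence gives

$$h^{(i+1)}-h^{(i)}=(E-I)\beta_{w_{i-1}}+\beta_{w_i}.$$

These differences, together with the one for $i=1$, lie in a computable finite set. Write $p(u\mid h)$ for the probability of drawing the block $u$ from state $h$. We can therefore compute $\kappa$ with $p(u\mid h^{(i+1)})\le\kappa\,p(u\mid h^{(i)})$ for all $u$ and $i$.

If $w_{i+1}\ne w_i$, it follows that
$$p(w_{i+1}\mid h^{(i+1)})\le\kappa\bigl(1-p(w_i\mid h^{(i)})\bigr).$$
One of these two blocks thus has probability at most $\kappa/(\kappa+1)$. Each block lies in at most two adjacent pairs, so a string with $m$ changes of block has weight at most $(\kappa/(\kappa+1))^{m/2}$. This bounds $m$. ∎

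### 5.2 Approximating the Tchebychev distance

**Proposition 5.3.** *Given $u_1,\dots,u_s,v$ and $L\in\mathbb N$, one can approximate to any precision the supremum of $R(w)$ over the strings (6) of length greater than $L$. (An empty supremum is 0.)*

*Proof.* Reading $1+j$ copies of $u$ takes $h$ to $Eh+\beta_u+jE\beta_u$. Every state along the string (6) is therefore an affine function of $\ell_1,\dots,\ell_s$ and of the index $j$ of the current repetition.

Treat $v$ and the first copy of each $u_i$ separately, and group the other symbols by their position within $u_i$. Then $R(w)$ is a product of a fixed number of factors

$$\Phi=\prod_{j=0}^{\ell-1}\Bigl(1+\sum_a2^{\alpha_a+d_aj}\Bigr)^{-1}.$$

Here $\ell$ is 1 or one of the $\ell_i$, and $a$ ranges over the $|\Sigma|$ competing symbols. Each $\alpha_a$ is a rational affine function of $\ell_1,\dots,\ell_s$, and each $d_a$ is a rational constant. All factors lie in $[0,1]$, so the error in a product is at most the sum of the errors in its factors.

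*Step 1: removing terms that vary with $j$.* Let $\zeta>0$ and $J\ge1$. Obtain $\Phi_J$ from $\Phi$ by deleting the terms with $d_a\ne0$ and $J\le j<\ell-J$.

If some term with $j\in\{0,\ell-1\}$ exceeds $1/\zeta$, then both $\Phi$ and $\Phi_J$ are below $\zeta$. Otherwise the deleted terms have sum at most

$$\zeta^{-1}\sum_{d_a\ne0}\frac{2^{-|d_a|J}}{1-2^{-|d_a|}},$$

and this also bounds $|\Phi-\Phi_J|$. So we can compute $J$ such that $|\Phi-\Phi_J|\le\zeta$ for all values of the $\ell_i$.

Split into finitely many cases, in which each $\ell_i$ either has a given value at most $2J$ or exceeds $2J$. In each case, the product of the $\Phi_J$ consists of a fixed number of factors

$$g(m,y)=(1+y/m)^{-m}.$$

Here $m\ge1$ is either 1 or $\ell_i-2J$, and $y$ is a sum of at most $|\Sigma|$ terms $m2^\alpha$ with $\alpha$ rational affine.

*Step 2: finitely much information suffices.* For $y\ge0$, the function $g$ is 1-Lipschitz in $y$ and satisfies

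$$g\le\frac1{1+y},\qquad 0\le g-e^{-y}\le\min\Bigl(\frac1{1+y},\frac{y^2}{2m}\Bigr)\le m^{-1/3}.$$

For an integer $H$, let the *profile* of $(\ell_1,\dots,\ell_s)$ record its case and, for each factor and each of its terms, the values

$$\min(m,H),\qquad \alpha-\lfloor\alpha\rfloor,\qquad \min\bigl(\lfloor Hm2^{\lfloor\alpha\rfloor}\rfloor,\ H^2\bigr).$$

There are finitely many profiles. If the last value equals $H^2$ for some term, then $y\ge H$ and $g\le1/H$. Otherwise the profile determines $y$ within $2|\Sigma|/H$. It then either determines $m$, or shows that $g$ is within $H^{-1/3}$ of $e^{-y}$. For a large computable $H$, the profile thus yields $R(w)$ to the desired precision.

*Step 3: finding the profiles that occur.* The case, the condition $|w|>L$, the value of $m$, and the integer and fractional parts of $\alpha$ are definable with addition alone. The remaining conditions have the form $Hm2^k\ge i$, with $k=\lfloor\alpha\rfloor$ and a constant $i\le H^2$.

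- For $k\le0$, the condition reads $Hm\ge i\,2^{-k}$.
- For $2^k\ge H$, it is true.
- For each of the finitely many other values of $k$, it is linear.

By Semënov's theorem, we can decide which profiles occur with $|w|>L$. We output the largest of their estimates. ∎

**Theorem 5.4.** *The Tchebychev distance between a linear RNN-LM with an asymptotically periodic matrix and a consistent PFA is computable to any precision, within a computable time bound. The RNN-LM need not be consistent.*

*Proof.* By Proposition 5.1 we may assume, at the cost of an error $\eta$, that $W^P$ is idempotent. Compute $L$ such that the strings longer than $L$ have total weight at most $\eta$ under $\mathcal A$. Then $d_\infty(R,\mathcal A)$ is within $\eta$ of

$$\max\Bigl(\max_{|w|\le L}|R(w)-\mathcal A(w)|,\ \sup_{|w|>L}R(w)\Bigr).$$

The first term involves finitely many computable numbers. In the second, restricting to the finitely many patterns of Proposition 5.2 loses at most $\eta$, and Proposition 5.3 handles each pattern. Since $\eta$ is arbitrary, this gives any precision.

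The valid instances form a decidable set, and the algorithm halts on each of them. Its maximal running time on instances of a given size is therefore computable. ∎

**Corollary 5.5.** *Consider linear RNN-LMs whose transition matrix is integral, is nonnegative, or has real spectrum. In each of these classes, the Tchebychev distance to a consistent PFA is computable when $\|W^t\|=o(t)$. When $\|W^t\|=O(t)$ is allowed, it is not computable, and it has no computable time bound even on consistent networks.*

*Proof.* If $\|W^t\|=o(t)$, all eigenvalues have modulus at most 1, and those of modulus 1 have Jordan blocks of size one. The latter are roots of unity: by Kronecker's theorem for integral matrices, by the Perron–Frobenius theorem for nonnegative ones, and trivially for a real spectrum. So Theorem 5.4 applies.

The matrix of Theorem 4.5 lies in all three classes and has $\|W^t\|=t+1$. Corollaries 4.6 and 4.7 give the second statement. ∎

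## 6 Conclusion and perspectives

The decidability theorem of [1] cannot be given a computable running time, or extended to inconsistent networks, even for one fixed linear recurrence, a memoryless automaton and an almost maximal gap. Jordan blocks of size two are enough to cause this. In the three classes of Corollary 5.5, any slower growth of $W^t$ makes the distance computable without consistency.

Three questions remain open.

1. Our alphabet is fixed but large. Does the lower bound hold with two letters?
2. Theorem 5.4 excludes eigenvalues of modulus one that are not roots of unity. Is the distance computable for rational orthogonal matrices?
3. Theorem 5.4 approximates the distance. Can the distance also be compared exactly with a threshold when the network is inconsistent?
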